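# Learning Decision Lists by Elimination

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning from examples, decision lists, elimination, polynomial learnability.

**Abstract.** This paper gives a short proof of Rivest's theorem that k-DL, the class of decision lists with terms of size at most k, is polynomially learnable. We write down one fixed list of polynomial length that contains every possible target as a sublist, and delete an entry whenever it makes a mistake. The entries of the target never make a mistake, so they survive. This one observation replaces both the analysis of the greedy algorithm and the induction on levels used for on-line learning. The theorem is obtained at full strength, with the original sample size and with hypotheses in k-DL.

## 1. Introduction

The simplest way to learn a concept is by elimination. To learn k-CNF, Valiant (1984) starts with all possible clauses and deletes those that the examples contradict. This works because the clauses of the target are present at the start and are never contradicted.

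Rivest (1987) proved that the larger class k-DL is polynomially learnable. Here the learner must discover an *order* as well as a set of rules, so elimination seems not to apply. Rivest's algorithm builds the order greedily from the front. This is the textbook proof (Kearns & Vazirani, 1994), and it remains the starting point of current work (Bun & Fang, 2026). The other short proof known to us maintains a ranking of the rules and demotes those that err (Helmbold, Sloan, & Warmuth, 1990; Simon, 1995; see Blum, 1998, who also credits Littlestone).

We show that elimination does apply. If the list of all N possible rules is written out N times, then every ordering of every set of rules occurs in it as a sublist. The learner has only to delete, and Valiant's reasoning goes through.

Sections 2 and 3 contain the complete proof, which uses no outside result. Section 4 compares it with the earlier proofs. Section 5, which is not needed for the theorem, shows that the same algorithm attains the optimal sample size. We do not treat Rivest's separate results on the expressive power of k-DL (on which see also Kohavi & Benson, 1993).

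## 2. Definitions

### 2.1 Decision lists

Fix k. An *assignment* is a point $\mathbf{x}\in\{0,1\}^n$. A *term* is a conjunction of at most k literals, the empty conjunction being **true**. An *item* is a pair $(t,v)$ consisting of a term $t$ and a value $v\in\{0,1\}$. It *applies* to $\mathbf{x}$ if $t(\mathbf{x})=1$. The number of items is

$$N=2\sum_{i=0}^{k}\binom{2n}{i}=O(n^k).$$

A *list* is a finite sequence of items. An item may occur several times, and we call each occurrence an *entry*. The first entry that applies to $\mathbf{x}$, if there is one, *decides* $\mathbf{x}$, and its value is the value of the list at $\mathbf{x}$. A *decision list* is a list whose last entry has the term **true**. We write $F_n$ for k-DL(n), the set of functions computed by decision lists.

### 2.2 Polynomial learnability

An *example* is a pair $(\mathbf{x},y)$ with $y\in\{0,1\}$, and a *sample* is a finite sequence of examples. An entry decides $(\mathbf{x},y)$ *wrongly* if it decides $\mathbf{x}$ and its value is not $y$. A function $g$ is *consistent* with a sample if $g(\mathbf{x})=y$ for all of its examples.

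Given a target $f\in F_n$ and an arbitrary distribution $P$ on assignments, a *random example* is $(\mathbf{x},f(\mathbf{x}))$ with $\mathbf{x}$ drawn from $P$. The *error* of $g$ is the probability under $P$ that $g(\mathbf{x})\neq f(\mathbf{x})$.

Polynomial learnability asks for an algorithm that, for every $f$ and $P$ and all $\epsilon,\delta\in(0,1]$, returns with probability at least $1-\delta$ a member of $F_n$ whose error is below $\epsilon$. The number $m$ of independent random examples it uses must be polynomial in $\ln|F_n|$, $1/\epsilon$, and $1/\delta$. Its running time must be polynomial in $n$ and $m$.

## 3. Elimination learns k-DL

### 3.1 The algorithm

A *block* is a list of all $N$ items in some fixed order. Let $U$ be the list made of $N$ blocks, one after another.

1. Set $L=U$.
2. While some entry of $L$ decides some example wrongly, delete that entry.
3. If $L$ has an entry with term **true**, output $L$ up to and including the first such entry. Otherwise report "impossible".

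Each deletion removes a single entry. Other copies of the same item stay.

### 3.2 The target is never deleted

**Theorem 1** (Rivest, 1987) *On any sample of size $m$, the algorithm runs in time polynomial in $n$ and $m$. It outputs a consistent decision list if one exists, and reports "impossible" otherwise. Moreover $|F_n|\le (N+1)^N$, and from*

$$m\ \ge\ \frac1\epsilon\Big(\ln|F_n|+\ln\frac1\delta\Big) \tag{1}$$

*independent random examples the algorithm obtains error below $\epsilon$ with probability at least $1-\delta$. Thus k-DL is polynomially learnable.*

**Proof:** There are at most $N^2$ deletions, each found by evaluating $L$ on the sample, so the time is polynomial. When step 2 ends no example is decided wrongly, so any list that is output is consistent.

Take any $f\in F_n$ and a decision list for it. Drop every entry that repeats an earlier one, since it decides nothing. At most $N$ entries remain. *Mark* the copy of the $i$-th of them in the $i$-th block of $U$. The marked entries, read in order, compute $f$. Since each block has at most one mark, $|F_n|\le(N+1)^N$.

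If $f$ is consistent with the sample, then *no marked entry is ever deleted*. For while all the marked entries are present, a marked entry that decides $\mathbf{x}$ in $L$ is in particular the first marked entry that applies to $\mathbf{x}$, and so its value is $f(\mathbf{x})$. One of the marked entries has the term **true**, so step 3 outputs a list.

Finally, a fixed function of error at least $\epsilon$ is consistent with $m$ independent random examples with probability at most $(1-\epsilon)^m$. The probability that any such member of $F_n$ is consistent is therefore at most $|F_n|e^{-\epsilon m}$, which is at most $\delta$ by (1). ■

## 4. Relationship to earlier proofs

The last paragraph of the proof is the union bound of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987), which Rivest also uses. The simplification lies in the part of the proof that concerns decision lists.

### 4.1 The greedy proof

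The greedy algorithm repeatedly chooses an item that is right on all the unexplained examples to which it applies, and sets those examples aside. A complete analysis needs a progress lemma: at every stage some such item applies to at least one unexplained example. This is proved by returning to the target and extracting a suitable entry, which depends on the examples that remain. One then checks that the stages assemble into a list consistent with the whole sample.

The proof of Theorem 1 has no stages, residual samples, or progress lemma. Progress is automatic, because the list gets shorter. Consistency is the stopping condition. The target is consulted once, to place marks that do not depend on the sample and never move.

### 4.2 The proof by levels

The on-line algorithm is the closest earlier work. It keeps the items in levels, predicts from the first level containing an applicable item, and demotes items that err. An induction along the target shows that its $i$-th item never sinks below level $i$. A second step deduces that the other items cannot sink indefinitely, and summing over the items bounds the number of mistakes.

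As a procedure, ours is a form of this algorithm: the level of an item is the first block in which it survives. Our contribution is the proof. Once all the levels are written out in advance, the target is a fixed sublist of the hypothesis. The numerical invariant and both arguments about depth then reduce to the fact that an entry which comes first in a list also comes first in any sublist containing it.

That a repeated alphabet contains every permutation as a subsequence is folklore. We have not seen it used to reduce the learning of decision lists to Valiant's elimination argument.

## 5. Variations and extensions

### 5.1 The order of deletion is immaterial

Step 2 may be carried out in one sweep of $U$ from left to right, since deleting an entry does not change what the entries to its left decide. If we keep track of the examples not yet decided, the sweep takes at most $N^2m$ evaluations of terms. This is a version of the greedy algorithm, and it matches the usual $O(N^2m)$ bound for that algorithm.

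Alternatively, the examples of $f$ may arrive one at a time, with one deletion after each wrong prediction. The marked entries survive as before, so there are at most $N^2$ mistakes. The two classical algorithms thus correspond to two orders of deletion, and one argument covers both.

In fact, when step 2 is run to completion, its result does not depend on the order. Regard sublists of $U$ as sets of entries, and call a sublist *sound* for a sample $S$ if it decides no example of $S$ wrongly. (It may leave examples undecided.) Mark the entries of any sound sublist. While they are all present, a marked entry that decides an example in $L$ also decides it in that sublist, and so is right. Hence none of them is deleted.

The list $L(S)$ left by step 2 is itself sound, so it is the unique greatest sound sublist. In particular,

$$L(S)\subseteq L(K)\quad\text{for every subsample } K \text{ of } S. \tag{2}$$

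### 5.2 The sample size is optimal

Inequality (1) with our bound on $|F_n|$ gives, like Rivest's count, a sample size of $O((n^k\log n+\log(1/\delta))/\epsilon)$. We now remove the factor $\log n$. The first half of the proof shows that $L(S)$ is determined by $N$ examples. The second half is the argument of Bousquet, Hanneke, Moran, and Zhivotovskiy (2020) for stable compression schemes, written out for our case.

**Theorem 2** *Let $q=\lceil (N\ln4+\ln(1/\delta))/(N\epsilon)\rceil$. From*

$$2Nq=O\Big(\frac{n^k+\ln(1/\delta)}{\epsilon}\Big)$$

*independent random examples, the algorithm obtains error below $\epsilon$ with probability at least $1-\delta$.*

**Proof:** Run the algorithm on the sample $S$. For each item that loses a copy, select the example that caused the deletion of its rightmost deleted copy. The selected examples form a subsample $K$ of size at most $N$. We claim that $L(K)=L(S)$.

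If not, then by (2) there is a leftmost entry $e$ of $L(K)$ missing from $L(S)$, and the two lists agree to the left of $e$. Let $e'$ be the rightmost copy of the same item deleted in the run on $S$, and let $(\mathbf{x},y)\in K$ be the example selected for it. When $e'$ was deleted it decided $\mathbf{x}$, so no entry of $L(S)$ to the left of $e'$ applies to $\mathbf{x}$. Since $e$ is at or to the left of $e'$, no entry of $L(K)$ to the left of $e$ applies to $\mathbf{x}$. Thus $e$ decides $(\mathbf{x},y)$ wrongly in $L(K)$. This contradicts soundness and proves the claim.

Divide the positions of the sample, in advance, into $2N$ groups of size $q$. For a set $I$ of $N$ groups, let $S_I$ consist of the examples in those groups. Some $S_I$ contains $K$, and for this $I$ relation (2) gives

$$L(S)\subseteq L(S_I)\subseteq L(K)=L(S).$$

So the output on $S$ equals the output on $S_I$, and it is consistent with the $Nq$ examples in the other groups.

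For each fixed $I$, those other examples are independent of $S_I$. The probability that the output on $S_I$ has error at least $\epsilon$ and is nevertheless consistent with them is at most $(1-\epsilon)^{Nq}$. There are at most $4^N$ choices of $I$, and $4^N(1-\epsilon)^{Nq}\le\delta$. ■

Ehrenfeucht, Haussler, Kearns, and Valiant (1989) show that, for sufficiently small $\epsilon$ and $\delta$, learning a class of Vapnik-Chervonenkis dimension $d\ge2$ requires $\Omega((d+\ln(1/\delta))/\epsilon)$ examples. For k-DL we have $d\ge\binom nk$, because terms made of $k$ unnegated variables can label the assignments with exactly $k$ ones arbitrarily. Theorem 2 is therefore optimal up to a constant factor for each fixed $k\ge1$.

## 6. Open problems

**Problem 1:** *How short can $U$ be made?* Elimination works from any list that contains a decision list for every member of $F_n$ as a sublist, and the length of that list bounds the number of mistakes. The least possible length lies between $\log_2|F_n|$ and $N^2$. We have not determined its order of growth for general k.

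## 7. Conclusions

Decision lists can be learned in the same way as k-CNF formulae, and for the same reason. The initial hypothesis contains the target, and every mistake identifies an entry outside the target that can be discarded. Repeating the list of items takes care of the order, so the proof never has to construct one.
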